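# Worst-Case Ratios of Simple and Two-Step Greedy Input Selection for Singular Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two greedy algorithms have been proposed for finding a sparse input matrix with $l$ columns that makes a regular descriptor system of order $n$ controllable. The simple one adds one entry at a time, while the two-step one first selects the actuated states. We ask what each gains from spare inputs, that is, from $l$ exceeding the largest geometric multiplicity $r$, and whether the preselection improves the worst case. Firstly, the worst-case approximation ratio of the simple algorithm is determined up to an absolute constant for all $n$, $r$ and $l$. Secondly, for fixed $r$ and $l$ and $n\to\infty$, the two ratios are shown to be asymptotic to $\frac{l}{l-r+1}\ln n$ and $r\ln n$, respectively. Thirdly, their maxima over $r$ and $l$ are shown to be $\Theta(n^{1/3})$ and $\Theta(n^{1/3}\ln^{2/3}n)$. Hence the simple algorithm, for which no guarantee was available, has the better worst case. All results hold for every tie-breaking rule, and for both reachable and complete controllability.

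**INDEX TERMS** Controllability, singular systems, input selection, greedy algorithms, approximation ratio.

## I. INTRODUCTION

Finding the fewest states to actuate so that a linear system becomes controllable is NP-hard, and a greedy algorithm solves it within a logarithmic factor [2]. The problem changes when the number $l$ of inputs is prescribed and eigenvalues are repeated. A state may then need several inputs, and the natural greedy objective is no longer submodular [3].

For singular systems, Zhang and Zhang [1] showed that this objective can even have submodularity ratio zero. They therefore proposed to select the actuated states first and to connect them to inputs afterwards. This two-step algorithm has ratio at most $r(1+\ln n)$, where $r$ is the largest geometric multiplicity. They left open whether the simple greedy algorithm has any nontrivial guarantee.

The bound of [1] does not involve $l$, although the least feasible number of inputs is $r$ and a designer can often afford a few more. This raises the question studied here. *What do spare inputs buy each algorithm, and does preselecting the states really make greedy selection safer?*

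*Related Work:* The simple greedy algorithm for prescribed $l$ was introduced by Zhang and Zhou [3], without a guarantee, together with a two-stage method based on graph coloring. Selection from a given list of input columns is a submodular covering problem [4], [5]. Recent work relates it to set multicover [6]; see also the survey [7]. Structured descriptor systems are treated in [8], [9]. Greedy guarantees for nonsubmodular objectives usually rely on a positive submodularity ratio [10], [11], so they do not apply here. For $r=1$ our problem is set cover, for which the greedy ratio is classical [12], [13]. For $r\ge2$ we know of no earlier lower bound for either algorithm beyond the one inherited from set cover.

*Main Contributions:* Put $\kappa=l/(l-r+1)$. Firstly, we determine the worst-case ratio of the simple algorithm, up to an absolute constant, as a function of $\kappa$ and $n/r$. This settles the open problem of [1]. In particular, the ratio is $O(\ln n)$ whenever $l\ge(1+\varepsilon)r$ for a fixed $\varepsilon>0$. Secondly, we show that the bound of [1] is asymptotically exact for all fixed $r$ and $l$, even if the second step is solved optimally. Thirdly, we find the order of both ratios in terms of $n$ alone.

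| Regime, $n\to\infty$ | Simple greedy | Two-step greedy |
|---|---|---|
| $r$ and $l$ fixed | $(1+o(1))\,\kappa\ln n$ | $(1+o(1))\,r\ln n$ |
| worst $r$ and $l$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/3}\ln^{2/3}n)$ |

Thus one spare input lowers the leading constant of the simple algorithm from $r$ to $(r+1)/2$, while no fixed number of spare inputs changes that of the two-step algorithm.

Sections II and III contain the formulation and the tools. Sections IV and V analyze the two algorithms, Section VI gives examples, and Section VII concludes.

*Notations:* $[n]=\{1,\dots,n\}$, $e_k$ is a standard basis vector, and $I_U$ consists of the columns of the identity matrix indexed by $U$.

## II. PROBLEM FORMULATION

Consider
$$E\dot x(t)=Ax(t)+Bu(t),\tag{1}$$
with $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times l}$ and $\det(\lambda E-A)\not\equiv0$. Fix either reachable (R-) or complete (C-) controllability.

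The *modes* of (1) are the distinct roots $\lambda_i$ of $\det(\lambda E-A)$. For C-controllability with singular $E$, there is one more mode, at infinity. We assume that there is at least one mode. Let the $r_i$ rows of $X_i$ form a basis of the left null space of $\lambda_iE-A$, or of $E$ for the mode at infinity.

System (1) is controllable if and only if every $X_iB$ has full row rank. Such a $B$ exists if and only if $l\ge r:=\max_i r_i$ [1, Lemmas 1–3 and Proposition 2]. The number $r$ is called $l_{\max}$ in [1]. Since $r_i$ counts Jordan blocks in the Weierstrass form, $\sum_i r_i\le n$.

We call the rows of $B$ *states*, its columns *inputs*, and its positions $(v,k)$ *links*. A *pattern* is a set $P$ of links. Define
$$d_i(P)=r_i-\max_B\operatorname{rank}(X_iB),\qquad D(P)=\sum_i d_i(P),$$
where $B$ ranges over the real matrices supported in $P$. Mode $i$ is *complete* if $d_i(P)=0$. The pattern is *feasible* if $D(P)=0$, in which case a generic $B$ supported in $P$ makes (1) controllable.

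**Problem 1:** Given $(E,A)$ and $r\le l\le n$, find a feasible pattern of the minimum size, denoted by $\mathrm{opt}$.

This is Problem 2 of [1], whose performance function $g$ is a constant minus $D$. A link *helps* mode $i$ if adding it lowers $d_i$, necessarily by one. Its *gain* is the number of modes it helps. A set $U$ of states is *spanning* if every $X_iI_U$ has full row rank.

**Simple greedy algorithm [3].** Starting from $P=\emptyset$, add a link of maximum gain until $P$ is feasible.

**Two-step greedy algorithm [1].**

1. Starting from $S=\emptyset$, add a state that increases $\sum_i\operatorname{rank}(X_iI_S)$ the most, until $S$ is spanning. We call this increase the gain of the state.
2. Run the simple greedy algorithm using only links in $S\times[l]$.

Let $\rho_{\rm sim}(n,r,l)$ and $\rho_{\rm two}(n,r,l)$ be the largest values of $|P|/\mathrm{opt}$ produced by the two algorithms over all systems with these parameters. Our upper bounds hold for every run, and our lower-bound systems are bad for every run. The results therefore do not depend on how ties are broken.

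## III. PRELIMINARIES

### A. GREEDY COVERING

**Lemma 1 [5]:** Let $f$ be an integer-valued nondecreasing submodular function on the subsets of $[n]$, with $f(\emptyset)=0<f([n])$. The greedy algorithm finds a set $S$ with $f(S)=f([n])$ whose size is at most $1+\ln\max_v f(\{v\})$ times the minimum.

The states used by a feasible pattern form a spanning set. Hence $\mathrm{opt}\ge r$, and Step 1 returns a set with
$$|S|\le(1+\ln n)\,\mathrm{opt}.\tag{2}$$

### B. GADGETS

A *gadget* is a list of modes on a set $V$ of states. Each mode is given as a nonempty family of disjoint *classes*, and each class consists of one, two or three states. Every state lies in some class, and modes may be repeated. The role of $X_i$ is played by the class–state incidence matrix.

Given a pattern $P$, the *graph* of a mode joins a class $C$ to an input $k$ if $(v,k)\in P$ for some $v\in C$. The classes are disjoint, so the nonzero entries of $X_iB$ vary independently. The maximum rank of $X_iB$ is therefore the matching number of this graph. We shall use two consequences.

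- A link $(v,k)$ helps a mode if and only if $v$ lies in one of its classes and some maximum matching misses both that class and $k$.
- In Step 1, the gain of $v$ is the number of classes that contain $v$ and no selected state.

**Lemma 2:** Let a gadget have $N$ classes in total, and let $r$ be the largest number of classes in a mode. For every $n\ge8N$ and $r\le l\le n$, there is a system with parameters $n,r,l$, whose states include $V$ and an extra state, with the following properties.

1. A pattern on $V$ and the extra state is feasible if and only if it links the extra state and its restriction to $V$ is feasible for the gadget.
2. Every run of the simple algorithm, and of each step of the two-step algorithm, makes one choice at the extra state and then performs a run on the gadget.

The matrix $E$ can be chosen to be either the identity or singular.

*Proof:* See the appendix. ■

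### C. LEVEL WEIGHTS

The following weights are a version of the classical bad example for greedy set cover [12]. For an integer $a\ge1$, put
$$W_0=0,\qquad w_t=\lfloor W_{t-1}/a\rfloor+1,\qquad W_t=W_{t-1}+w_t.$$
Then $W_{t-1}<aw_t$ and $W_t+a\le(1+1/a)(W_{t-1}+a)$. Hence
$$W_t<(a+1)w_t,\qquad W_t\le ae^{t/a}.\tag{3}$$
For $a=1$ we have $W_t=2^t-1$.

## IV. THE SIMPLE GREEDY ALGORITHM

Recall that $\kappa=l/(l-r+1)$, so $1\le\kappa\le r$. Define
$$\Phi(\kappa,y)=\theta\Big(2+\ln\frac{y}{\theta^2}\Big),\qquad\theta=\min\{\kappa,\sqrt y\}.$$

**Theorem 1:**

(a) For all $1\le r\le l\le n$,
$$\tfrac1{576}\,\Phi(\kappa,n/r)\le\rho_{\rm sim}(n,r,l)\le\Phi(\kappa,n/r).$$

(b) For fixed $r$ and $l$, $\rho_{\rm sim}(n,r,l)=\kappa\ln n+O(\ln\ln n)$.

(c) The maximum of $\rho_{\rm sim}(n,r,l)$ over $r$ and $l$ is $\Theta(n^{1/3})$, and is at most $3n^{1/3}$.

The proof rests on the next two lemmas.

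### A. UPPER BOUND

Submodularity is replaced by the observation that the links helping a mode contain a large product set.

**Lemma 3:** Let $U$ be a spanning set of size $s$. If the simple greedy algorithm is allowed to use at least the links in $U\times[l]$, it stops after at most $s\,\Phi(\kappa,n/s)\le2\sqrt{ns}$ iterations.

*Proof:* Fix a pattern with $D>0$ and a mode $i$, and take $B$ attaining the rank $r_i-d_i$. At least $d_i$ states $v\in U$ have $X_ie_v$ outside the column space of $X_iB$. At least $l-r_i+d_i$ inputs $k$ have $e_k^T$ outside its row space.

For such $v$ and $k$, the matrix $X_iB$ has a null vector with nonzero $k$th coordinate. So the column space of $X_i(B+e_ve_k^T)$ contains $X_ie_v$, and hence also every column of $X_iB$. Thus $(v,k)$ helps mode $i$.

It follows that the average gain over $U\times[l]$ is at least
$$\frac1s\sum_i d_i\,\frac{l-r_i+d_i}{l}.$$
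If $d_i\ge1$, the last fraction is at least $1/\kappa$. It is also at least $d_i/r_i$, because $l\ge r_i$. The Cauchy–Schwarz inequality gives $\sum_i d_i^2/r_i\ge D^2/n$. Since gains are integers, the selected link has gain at least $1/\psi(D)$, where
$$\psi(\xi)=\min\{1,\ \kappa s/\xi,\ ns/\xi^2\}.$$

The function $\psi$ is nonincreasing, so an iteration that lowers $D$ to $D'$ satisfies $\int_{D'}^D\psi\ge1$. The number of iterations is therefore at most $\int_0^\infty\psi$. Splitting the range at $\theta$ and $y/\theta$ gives
$$\int_0^\infty\min\{1,\ \kappa/\eta,\ y/\eta^2\}\,d\eta=\Phi(\kappa,y).\tag{4}$$
The substitution $\xi=s\eta$ now yields the bound $s\,\Phi(\kappa,n/s)$. Dropping $\kappa/\eta$ in (4) shows that $\Phi(\kappa,y)\le2\sqrt y$. ■

### B. LOWER BOUND

We first make the algorithm link certain states, called anchors, to distinct inputs. After that, different modes can be helped only through different blocks of inputs. The algorithm then pays for a bad set cover instance once per block, while the optimum pays only once.

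**Lemma 4:** Let $a,L\ge1$ be integers.

(i) Let $d\in[r]$ and $\tau,\mu\ge1$ be integers. Let $\mathcal K$ be a nonempty family of $(l-r+d)$-subsets of $[l]$ such that no element lies in more than $\mu$ members. Let $\mathcal F$ be a family of nonempty subsets of $[l]$, each of size at most $r$, such that every two elements lie in a common member. Put $M=|\mathcal K|\tau\mu(a+1)W_L$. If $n\ge24\,l\,(M+|\mathcal F|)$, then
$$\rho_{\rm sim}(n,r,l)\ge\frac{|\mathcal K|\,\tau Ld}{2l+\tau\mu(a+1)d}.$$

(ii) If $n\ge8r(a+1)W_L$, then $\rho_{\rm sim}(n,r,l)\ge L/(a+2)$.

*Proof:* (i) The indices range over
$$K\in\mathcal K,\quad b\in[\tau],\quad j\in[\mu(a+1)],\quad t\in[L],\quad c\in[d].$$
The states are the *anchors* $\alpha_1,\dots,\alpha_l$, the *decoys* $v_{K,b,t,c}$, and the *hidden states* $o_{b,j,c}$ and $u_1,\dots,u_{r-d}$. We call $t$ the level of a decoy. Decoys with the same $(K,b,t)$ are *siblings*. Fix bijections $\pi_K:[l]\setminus K\to[r-d]$. There are three kinds of modes.

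- For each $(K,b,j,t)$, take $w_t$ copies of the mode with the $r$ classes
$$\{\alpha_k,u_{\pi_K(k)}\}\ \ (k\notin K),\qquad\{v_{K,b,t,c},\,o_{b,j,c}\}\ \ (c\in[d]).$$
There are $M$ such modes.
- For each $F\in\mathcal F$, take the mode with classes $\{\alpha_k\}$, $k\in F$.
- For each $k$, take $M+|\mathcal F|+1$ copies of the one-class mode $\{\alpha_k\}$.

There are at most $3l(M+|\mathcal F|)$ classes, so Lemma 2 applies. The links $(\alpha_k,k)$, $(u_k,k)$ and $(o_{b,j,c},\,r-d+c)$ are feasible for the gadget. Counting the extra state, we get $\mathrm{opt}\le2l+\tau\mu(a+1)d$.

*Anchors.* By the modes of the third kind, a link at an unlinked anchor beats every link at any other state. Suppose that the anchors linked so far have distinct inputs, and let $\alpha_k$ be unlinked. Linking it to an unused input helps every mode containing it. Linking it to the input of $\alpha_{k'}$ fails to help the mode of a set $F\supseteq\{k,k'\}$. So the first $l$ iterations link the anchors to distinct inputs. Rename the inputs so that $\alpha_k$ has input $k$.

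*Decoys.* We claim that the following remains true from now on. All further links are at decoys, each $v_{K,b,t,c}$ has at most one link, its input lies in $K$, and siblings have distinct inputs.

While the claim holds, the graph of every mode is a matching. A link then helps a mode exactly when both its class and its input are isolated. Consequently, links at anchors, at the states $u_k$ and at linked decoys have gain zero.

An unlinked decoy $v_{K,b,t,c}$ has gain $\mu(a+1)w_t$ at each input of $K$ not used by a sibling, and gain zero elsewhere. Such an input exists because $|K|\ge d$.

Let $t$ be the highest level containing an unlinked decoy. A link $(o_{b,j,c},k)$ can help only modes indexed by $(K,b,j,t')$ with $k\in K$ and $t'\le t$. By (3), its gain is at most $\mu W_t<\mu(a+1)w_t$. So the next link preserves the claim.

The algorithm cannot stop before all $|\mathcal K|\tau Ld$ decoys are linked, which proves (i).

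(ii) Take $d=r$, $\mathcal K=\{[l]\}$ and $\tau=\mu=1$. Modes of the first kind now contain no anchors, so we delete the anchors and the other modes. There remain $r(a+1)W_L$ classes. The argument for decoys shows that at least $Lr$ links are selected, while $\mathrm{opt}\le1+(a+1)r\le(a+2)r$. ■

*Proof of Theorem 1:* (a) Let $U$ be the set of states used by an optimal pattern, so $r\le|U|\le\mathrm{opt}$. By (4), $\Phi$ is nondecreasing in $y$. Lemma 3 therefore gives the upper bound.

For the lower bound, put $y=n/r$ and $\theta=\min\{\kappa,\sqrt y\}\ge1$.

Suppose first that $\theta<24$, and put $L=\lfloor\log_2y\rfloor-4$. If $L\ge1$, then Lemma 4(ii) applies with $a=1$. In every case $\rho_{\rm sim}\ge\max\{1,L/3\}$. Hence
$$\Phi(\kappa,y)\le24(2+\ln y)\le24(7+L)\le240\,\rho_{\rm sim}.$$

Suppose now that $\theta\ge24$. Put
$$h=\lfloor\theta/24\rfloor,\qquad d=\lfloor l/h\rfloor-(l-r),\qquad L=2+\lfloor\log_2(y/\theta^2)\rfloor.$$
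Since $l-r+1=l/\kappa\le l/(24h)$, we have $l\le2r$ and $l/(2h)\le d\le r$. Let $\mathcal K$ consist of $h$ disjoint sets of size $\lfloor l/h\rfloor$. Let $\mathcal F$ consist of the complements of three disjoint sets of size $l-r$. Any two elements avoid one of these three sets, as required. With $a=\mu=1$ and $\tau=h$,
$$24\,l\,(M+|\mathcal F|)\le48r\cdot3h^22^L\le ry=n.$$
Lemma 4(i) gives
$$\rho_{\rm sim}\ge\frac{h^2Ld}{2l+2hd}\ge\frac{hL}{6}\ge\frac16\cdot\frac{\theta}{48}\cdot\frac{2+\ln(y/\theta^2)}2=\frac{\Phi(\kappa,y)}{576}.$$

(b) Part (a) gives $\rho_{\rm sim}\le\kappa\ln n+O(1)$. For the converse, take
$$a=\lceil\ln n\rceil,\qquad L=\lfloor a(\ln n-3\ln\ln n)\rfloor.$$
By (3), $(a+1)W_L=O(n/\ln n)$, so the size conditions of Lemma 4 hold for large $n$.

If $r=1$, use Lemma 4(ii). If $r\ge2$, use Lemma 4(i) with $d=\tau=1$. Let $\mathcal F$ consist of all pairs, and let $\mathcal K$ consist of the $l$ cyclic intervals of length $\mu=l-r+1$. The ratio is at least
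$$\frac{lL}{2l+\mu(a+1)}=\kappa\ln n-O(\ln\ln n).$$

(c) Since $\theta\le r$ and $\ln\xi\le\xi-1$,
$$\Phi(\kappa,n/r)\le\theta\big(2+3\ln(n^{1/3}/\theta)\big)\le3n^{1/3}.$$
For $l=r=\lfloor n^{1/3}\rfloor$ we have $\theta=r$ and $\Phi\ge2r$. Now apply (a). ■

## V. THE TWO-STEP GREEDY ALGORITHM

**Theorem 2:**

(a) For all $1\le r\le l\le n$,
$$\rho_{\rm two}(n,r,l)\le\min\Big\{r(1+\ln n),\ 2\sqrt{n(1+\ln n)/r}\Big\}.$$

(b) For fixed $r$ and $l$, $\rho_{\rm two}(n,r,l)=r\ln n+O(\ln\ln n)$. The lower bound persists if Step 2 is replaced by any procedure that returns a feasible subset of $S\times[l]$.

(c) There is an absolute constant $c_0>0$ such that $\rho_{\rm two}(n,r,r)\ge c_0\,r\ln n$ whenever $3\le r\le(n/\ln n)^{1/3}$.

(d) The maximum of $\rho_{\rm two}(n,r,l)$ over $r$ and $l$ is $\Theta(n^{1/3}\ln^{2/3}n)$.

The first bound in (a) is Theorem 4 of [1]. The lower bounds need two different constructions.

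### A. FIXED MULTIPLICITY

Here Step 1 is led to states that cannot be connected cheaply by any method. The counting argument is borrowed from combinatorial batch codes [14].

**Lemma 5:** Let $a\ge1$ and $L\ge r$ be integers, and put $Q=\binom Lr$. If $n\ge8Q\,(r+(a+1)W_L)$, there is a system with parameters $n,r,l$ and $\mathrm{opt}\le a+r+2$ for which every feasible subset of $S\times[l]$ has size at least
$$r\Big(L-(r-1)\binom l{r-1}\Big).$$

*Proof:* Take decoys $v_1,\dots,v_L$ and hidden states $o_1,\dots,o_{a+1}$ and $u_1,\dots,u_r$. For each $t_1<\dots<t_r$ in $[L]$, take the mode with classes $\{v_{t_c},u_c\}$, $c\in[r]$. For each $t$ and $j$, take $Qw_t$ copies of the one-class mode $\{v_t,o_j\}$. Apply Lemma 2. The links $(u_c,c)$ and $(o_j,1)$ give the bound on $\mathrm{opt}$.

Suppose that Step 1 has selected only decoys of the gadget, and that $v_t$ is the unselected decoy of highest index. Its gain is at least $Q(a+1)w_t$, while every hidden state has gain at most $QW_t$. By (3), Step 1 selects exactly the decoys.

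In a feasible pattern on these states, any $r$ decoys can be matched to distinct inputs. So for each set of $r-1$ inputs, at most $r-1$ decoys have all their links in that set. Thus at most $(r-1)\binom l{r-1}$ decoys have fewer than $r$ links. ■

### B. GROWING MULTIPLICITY

Lemma 5 needs too many modes when $r$ is large, so we must mislead Step 2 as well. We exploit the failure of submodularity: one "switch" link will double the gains of $r-2$ wasteful links.

**Lemma 6:** There is an absolute constant $C$ such that, for integers $r\ge3$, $L\ge1$ and $n\ge C(r^3L+r^2L2^L)$,
$$\rho_{\rm two}(n,r,r)\ge rL/13.$$

*Proof:* Take anchors $\alpha_k$ and $\beta_k$ for $k\in[r]$. For $J\subseteq[r]$, let $\alpha_{-J}$ denote the list of singleton classes $\{\alpha_k\}$, $k\notin J$, and define $\beta_{-J}$ likewise.

There are $rL$ *cells* $(b,t)\in[r]\times[L]$. Each has its own four decoys $x,x',z,z'$, of level $t$, and the following *core modes*.

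| Mode | Copies | Classes, in order |
|---|---|---|
| parking $v$, for $v\in\{x,x',z,z'\}$ | 5 | $\{v\},\ \alpha_{-\{1\}}$ |
| switch | 3 | $\{z\},\ \{z'\},\ \alpha_{-\{1,2\}}$ |
| work $k$, for $3\le k\le r$ | 2 | $\{x\},\ \{x'\},\ \alpha_{-\{1,k\}}$ |
| boost $k$, for $3\le k\le r$ | 2 | $\{z\},\ \{z'\},\ \{x,\beta_2\},\ \beta_{-\{1,2,k\}}$ |

Each core mode has $r$ classes, and a cell has $4r+15\le9r$ core modes. In every core mode of cell $(b,t)$, add a hidden state $o_b$ to the first class, $o'_b$ to the second, and $u_j$ to the $j$th for $j\ge3$. Note that every class containing $u_j$ also contains an anchor.

Three more kinds of modes complete the gadget.

- *Bait modes.* For each $b$ and each of the four decoy names, take two new hidden states $q,q'$. For every $t$, take $5rL2^{t-1}$ copies of each of the one-class modes $\{v,q\}$ and $\{v,q'\}$, where $v$ is the decoy of that name in cell $(b,t)$.
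- *Alignment modes.* Take the mode $\alpha_{-\emptyset}$ and, for each $k$, the mode with classes $\{\beta_k\},\alpha_{-\{k\}}$.
- *Weight modes.* Let $H$ be one more than the largest number of modes defined so far that contain any one state. For each $k$, take $2H$ copies of the one-class mode $\{\alpha_k\}$ and $H$ copies of $\{\beta_k\}$.

We have $H=O(r^2L+rL2^L)$. The total number of classes is thus $O(r^3L+r^2L2^L)$, and Lemma 2 applies for a suitable $C$.

Link $\alpha_k$, $\beta_k$ and $u_k$ to input $k$. Link each $o'_b$ to input 2, and all other hidden states to input 1. These $13r-2$ links are feasible for the gadget, so $\mathrm{opt}\le13r$.

*Step 1.* The weight modes force the anchors to be selected first. Afterwards each $u_j$ has gain zero, and each $o_b$ or $o'_b$ has gain at most $9rL$.

Suppose that no hidden state has been selected, and let $t$ be the highest level with an unselected decoy. That decoy has gain at least $5rL2^t\ge10rL$. Each $q$ or $q'$ has gain at most $5rL(2^t-1)$. Hence the selected states of the gadget are exactly the anchors and the decoys.

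*Step 2, anchors.* The weight modes force the $\alpha_k$ to be linked first and the $\beta_k$ next. As in Lemma 4, the mode $\alpha_{-\emptyset}$ forces distinct inputs for the $\alpha_k$. Rename the inputs so that $\alpha_k$ has input $k$.

Inductively, $(\beta_k,k)$ helps every mode containing $\beta_k$, because both its class and input $k$ are isolated there. No other link at $\beta_k$ helps its alignment mode. So $\beta_k$ also receives input $k$.

*Step 2, parking.* We show that every decoy is next linked to input 1. Suppose that the pattern consists of the anchor links and of such links for some, but not all, decoys.

No core mode contains an anchor of index 1. In a core mode, each class containing an anchor is adjacent to that anchor's input, which has no other neighbor, and possibly to input 1. Every maximum matching therefore covers these classes. Since the alignment and weight modes are complete, further links at anchors have gain zero.

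A link at a linked decoy has gain at most $9r$. A link at an unlinked decoy has gain at least $10rL$, by the bait modes. So the next link is at an unlinked decoy $v$. Compare $(v,1)$ with $(v,k)$ for $k\ne1$.

- Both help the same bait modes.
- Suppose that $(v,k)$ helps a core mode containing an anchor of index $k$. A maximum matching that misses $k$ and the class of $v$ must match that anchor's class to input 1. Moving this class to $k$ shows that $(v,1)$ helps the mode too.
- At most four core modes contain $v$ and no anchor of index $k$. They are among the switch modes if $k=2$, and among the work $k$ and boost $k$ modes if $k\ge3$.
- The five parking modes of $v$ are helped by $(v,1)$ and not by $(v,k)$.

Thus $(v,1)$ has strictly larger gain. When all decoys are linked, only the switch, work and boost modes are incomplete, and each has matching number $r-1$.

*Step 2, cells.* Call a cell *fresh* if its decoys have only their parking links. Call it *active* if the additional links are one of $(z,2),(z',2)$ and a proper subset of $\{(x,k):3\le k\le r\}$. Call it *finished* if they are one of $(z,2),(z',2)$ and this whole set. We show by induction that every cell is of one of these types, that at most one is active, and that anchors receive no further links.

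In an incomplete mode of a fresh cell, the first two classes have input 1 as their only neighbor. Moreover, one input is isolated: input 2 for a switch mode, and input $k$ for a work $k$ or boost $k$ mode. The mode is helped exactly by the links joining one of these two classes to this input. So $(z,2)$ and $(z',2)$ have gain 3, and other links at the cell's decoys have gain at most 2. The cell contributes nothing to links at anchors.

In an active or finished cell, the switch modes are complete. If $(x,k)$ is absent, then input $k$ is isolated in the work $k$ and boost $k$ modes. Adding $(x,k)$ completes all four. In a work mode, match $x$ to $k$ and $x'$ to 1. In a boost mode, match $z,z'$ to inputs 1 and 2, and the class of $x$ to $k$.

Hence each missing link $(x,k)$ of the active cell has gain 4. Every other link helps at most two modes of that cell, since $x$ is the only state of $S$ that lies in both its work modes and its boost modes. A finished cell contributes no gain.

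Therefore the algorithm adds a missing link $(x,k)$ if there is an active cell, and otherwise activates a fresh cell. This completes the induction. At termination all $rL$ cells are finished, and each has $r+3$ links. The ratio is at least $r^2L/(13r)$. ■

*Proof of Theorem 2:* (a) We recall the argument of [1] for the first bound. By the Cauchy–Binet formula, $r_i-d_i(P)$ is the largest number of links of $P$ that have distinct inputs and whose states index linearly independent columns of $X_i$. Such a set has at most $r$ links. If a state already has $r$ links, a further link at that state can be replaced in any such set by one of them, so it has gain zero. Hence $|P|\le r|S|$.

Lemma 3 with $U=S$ gives $|P|\le2\sqrt{n|S|}$. Both bounds now follow from (2) and $\mathrm{opt}\ge r$.

(b) The upper bound is in (a). In Lemma 5, take
$$a=\lceil\ln n\rceil,\qquad L=\lfloor a(\ln n-(2r+3)\ln\ln n)\rfloor.$$
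Then $Q=O(\ln^{2r}n)$, and (3) gives $Q(r+(a+1)W_L)=O(n/\ln n)$. So the lemma applies for large $n$. The ratio is at least
$$\frac{r(L-O(1))}{a+r+2}=r\ln n-O(\ln\ln n).$$

(c) Take $L=\lfloor\varepsilon\ln n\rfloor$ with $\varepsilon=\min\{1/4,\,1/(2C)\}$. Then $Cr^3L\le n/2$ and $r^2L2^L\le n^{11/12}\ln n$. Lemma 6 therefore applies once $n$ exceeds an absolute constant. Smaller $n$ are covered by $\rho_{\rm two}\ge1$.

(d) The minimum of two positive numbers $\xi,\eta$ is at most $(\xi\eta^2)^{1/3}$. So (a) gives
$$\rho_{\rm two}\le\big(4n(1+\ln n)^2\big)^{1/3}.$$
For the lower bound, use (c) with $r=\lfloor(n/\ln n)^{1/3}\rfloor$. ■

*Remark 1:* Deleting redundant links afterwards does not improve the orders of these ratios. In Lemma 4, each decoy link gives the only edge at some class. In Lemma 6, each link $(x,k)$ with $k\ge3$ gives the only edge at input $k$ in a work mode. Lemma 5 covers all feasible patterns on $S$.

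*Remark 2:* The lower bounds concern these two algorithms and are not hardness results for Problem 1. They compare worst cases, and do not say that one algorithm is better on every system.

## VI. EXAMPLES

The experiments of [1] use $r=3$, $l\in\{3,4,5\}$ and $n\le400$. At $n=400$, the two-step guarantee $r(1+\ln n)$ is about $21.0$ for all three values of $l$. Theorem 1 bounds the ratio of the simple algorithm by $14.1$, $11.1$ and $9.8$, respectively.

For an explicit bad family, use Lemma 4(i) with $l=\tau=r$, $d=a=\mu=L=1$ and $\mathcal F=\{[r]\}$, and let $\mathcal K$ consist of all singletons. With $n=24r(2r^2+1)$, every run of the simple algorithm returns exactly $r^2+r+1$ links, whereas $4r$ suffice. These systems are much larger than those tested in [1], so they do not conflict with the behavior observed there.

## VII. CONCLUSION

The worst-case ratio of simple greedy input selection is governed by $l/(l-r+1)$ and $n/r$, and its largest order is $n^{1/3}$. Preselecting the states shrinks the search space, but it has a cost in the worst case. It removes the benefit of spare inputs from the leading term when $r$ and $l$ are fixed, and it raises the largest order to $n^{1/3}\ln^{2/3}n$. We have not determined $\rho_{\rm two}$ for every triple $(n,r,l)$. In particular, the case $l=2r$ with $r$ growing remains open.

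## APPENDIX: A TECHNICAL PROOF

*Proof of Lemma 2:* We prescribe the left eigenvectors, as in the reductions of [1], [2]. Put $p=n-2N\ge6N$. Since $|V|\le3N$, we may identify $V$ with a proper subset of $\{2,\dots,p\}$. State 1 is the extra state.

Let $Y\in\{0,1\}^{2N\times p}$ be obtained by stacking two copies of the incidence matrix of every gadget mode. Let $G$ be the $p\times p$ matrix with rows $e_1^T$ and $e_1^T+e_j^T$, $2\le j\le p$. Then
$$X=\begin{bmatrix}G&0\\Y&I_{2N}\end{bmatrix}$$
is invertible. Let $\Lambda$ be a diagonal matrix of positive integers, two of which are equal exactly when they correspond to rows of the same copy of the same gadget mode. Put $A=X^{-1}\Lambda X$, and take either
$$E=I\qquad\text{or}\qquad E=X^{-1}\operatorname{diag}\{0,1,\dots,1\}X.$$

The pair is regular, and its matrices $X_i$ are the corresponding row blocks of $X$. The largest multiplicity is $r$. For singular $E$, the first row of $X$ belongs to the mode at infinity, which is ignored for R-controllability.

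Any link at state 1 completes all modes coming from $G$ and affects no other mode. For a pattern on $V\cup\{1\}$ such a link is necessary, because of the rows $e_1^T+e_j^T$ with $j\notin V$. On these patterns, the remaining modes behave exactly as two copies of the gadget. This proves property 1.

Initially, state 1 and each link at it have gain at least $p-1>2N+1$. Every other state occurs in at most $2N+1$ modes. So the first choice is at state 1.

As long as later choices stay in $V$, a choice in $V$ has twice its gadget gain, and a choice outside $V$ has gain at most one. Until the gadget is complete, some choice in $V$ has positive gain. In Step 1, take a state from a class with no selected state. For links, a maximum matching of an incomplete mode misses a class and, since $l\ge r$, an input. In Step 2 this class contains a state of $S$.

Hence all later choices lie in $V$ and form a run on the gadget. This proves property 2. ■
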